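# Which producers reach their bounds? Equilibria of electricity markets with thermal losses and thin reserve margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets of producers can be at their production bounds in an equilibrium of an electricity market with thermal losses. We treat uncongested networks of arbitrary topology in which every producer is dispatched at the highest admissible bids and the remaining reserve margins are small. For positive margins and fixed quadratic bid coefficients, and under an explicit nondegeneracy condition, the equilibrium outcomes under nodal pricing correspond bijectively to the local maximizers of a determinant built from the Laplacian of the network. Their number lies between $1$ and $\binom{N}{\lfloor N/2\rfloor}$, and finding one is PLS-complete. In the same setting, paying the marginal bid leaves at most one equilibrium, and we decide when it exists. For small positive margins, existence under nodal pricing extends to bids in both coefficients, outside an explicitly small set of true costs. If small negative margins are allowed, deciding existence is NP-hard.

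**Mathematics Subject Classification.** 91B26, 91A10, 90C33, 68Q17.

**Keywords.** Electricity market, thermal losses, production bounds, Nash equilibrium, effective conductance.

## 1. Introduction

In a pool market, producers submit bid functions and an Independent System Operator (ISO) computes the dispatch and the nodal prices. Aussel, Červinka and Marechal [1] studied this game with quadratic thermal losses and production bounds, following [2, 9, 12]. They pointed out that a producer at its bound can be paid either its marginal bid or its nodal price, and that the resulting games (NEP$_1$) and (NEP$_2$) need not have the same solutions. Their optimality conditions become explicit once the active bounds are known. This suggests a question: *which sets of producers can be at their bounds in equilibrium, and how does the answer depend on the revenue function?*

On a single node the answer is classical. When capacity is scarce, one producer sets a high uniform price while the others bid low and sell their whole capacity. Under discriminatory pricing these pure equilibria disappear, *cf.* [10, 11], and [4] for an extension with transmission constraints and costs.

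On networks, pure equilibria may fail to exist [14, 20]. Existence has been obtained for other strategy spaces, such as scalar supply functions of non-pivotal producers [15] and Cournot quantities [8]. For lossy networks, [9] gives existence in mixed strategies and solves a two-node example, while the recent paper [6] computes equilibria numerically. We know of no description of the pure equilibria with active production bounds on a general lossy network.

We give such a description when the reserve margins are small, as measured by an explicit number $\eta$. Leaving capacity unused raises the neighbours' prices, so it resembles a local public good in the sense of [5]. A producer is willing to do it when its Lerner index is below a threshold given by an effective conductance. Our main observation is that all these comparisons are governed by one determinantal set function $\Phi$. Under the standing assumptions of Section 2.1 we obtain the following.

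* For positive margins, every nondegenerate local maximizer of $\Phi$ gives an exact equilibrium of (NEP$_2$), also when both coefficients are bid. For independent costs with bounded densities, an equilibrium exists with probability $1-O(N\eta)$ (Thms. 3.3 and 3.5).
* For positive margins, fixed quadratic coefficients and nondegenerate data, there are no other equilibrium outcomes. Moreover, (NEP$_1$) is solvable exactly when one explicit set is a local maximizer of $\Phi$ (Cor. 3.4 and Thm. 3.6).
* For linear bids with a common cap and nondegenerate data, finding an equilibrium of (NEP$_2$) is PLS-complete if the margins are positive. Deciding existence is NP-hard if they have both signs (Thm. 4.1).

The losses need not be small, and the profits are not assumed quasiconcave. We do not treat congested lines or large margins. With small margins all equilibrium prices are close to those of the highest bids, so the results concern existence, multiplicity and the active bounds rather than the price level.

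Section 2 presents the model and the function $\Phi$. Section 3 describes the equilibria for both revenue functions. Section 4 states the complexity results, whose constructions are given in the Appendix.

Inequalities between vectors are componentwise. We write $\mathbf 1_i$ for the $i$th unit vector, $K_i$ for the $i$th row of a matrix $K$, and $K[T]$ for its principal submatrix indexed by $T$. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$. An equilibrium is always a pure Nash equilibrium.

## 2. The electricity market with thin reserve margins

In this section we recall the model of [1], show that our assumptions place it in the single-valued case, and construct $\Phi$.

### 2.1. Market model and standing assumptions

The network is connected, with node set $\mathcal N$ and $N\ge2$ nodes. Node $i$ has a demand $D_i$ and one producer, with production bound $\overline Q_i$ and true cost $C_i(q_i)=A_iq_i+B_iq_i^2$, where $A_i,B_i\ge0$. A line $ij$ has loss coefficient $L_{ij}>0$ and carries the flow $t_{ij}=-t_{ji}$.

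Producer $i$ chooses a bid $x_i=(a_i,b_i)\in[\underline A_i,\overline A_i]\times[\underline B_i,\overline B_i]$, where $\underline A_i>0$ and $\underline B_i\ge0$. We call $(\overline A_i,\overline B_i)$ its *top bid* and $(\underline A_i,\underline B_i)$ its *bottom bid*. *Slopes are fixed* if $\underline B=\overline B$, and bids are *linear* if $\overline B=0$. With
$$g_i(t)=D_i+\sum_{j\sim i}\Big(t_{ij}+\tfrac12L_{ij}t_{ij}^2\Big),$$
the ISO solves
$$\min_{q,t}\ \sum_i(a_iq_i+b_iq_i^2)\quad\text{s.t.}\quad g(t)\le q,\quad 0\le q\le\overline Q,\quad |t_{ij}|\le 1/L_{ij}.\tag{2.1}$$
Thus the only transmission bounds are the natural ones of ([1], Lem. 2.2).

The price $\lambda_i$ is the multiplier of $g_i(t)\le q_i$, and $(q,t,\lambda)$ is the *outcome*. Producer $i$ is *saturated* if $q_i=\overline Q_i$ and *free* otherwise. Its profit is
$$(a_i+2b_iq_i)q_i-C_i(q_i)\ \text{ in (NEP}_1),\qquad \lambda_iq_i-C_i(q_i)\ \text{ in (NEP}_2).$$

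For $\lambda>0$, the function $\langle\lambda,g(\cdot)\rangle$ is minimized, line by line, at $t_{ij}(\lambda)=(\lambda_j-\lambda_i)/(L_{ij}(\lambda_i+\lambda_j))$. Put $d(\lambda)=g(t(\lambda))$, that is,
$$d_i(\lambda)=D_i+\sum_{j\sim i}\frac1{2L_{ij}}\left(\frac{4\lambda_j^2}{(\lambda_i+\lambda_j)^2}-1\right).\tag{2.2}$$
This is strictly increasing in each ratio $\lambda_j/\lambda_i$, $j\sim i$. Differentiation gives
$$\lambda_i\frac{\partial d_i}{\partial\log\lambda_j}=-K(\lambda)_{ij},\tag{2.3}$$
where $K(\lambda)$ is the Laplacian matrix of the network with the weights
$$w_{ij}(\lambda)=\frac{4\lambda_i^2\lambda_j^2}{L_{ij}(\lambda_i+\lambda_j)^3}.$$

Three assumptions are in force throughout the paper.

**(H1)** Some $(q,t)$ satisfies all constraints of (2.1) strictly.

**(H2)** There is $\lambda^0>0$ with $q^0:=d(\lambda^0)>0$ and $\lambda_i^0=\overline A_i+2\overline B_iq_i^0>C_i'(q_i^0)$ for all $i$.

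Assumption (H2) says that, at the top bids and with the upper production bounds ignored, everybody is dispatched at a price above marginal cost. For linear bids with a common cap, each $\lambda_i^0$ is the cap and $q^0=D$. We define the revenue, the Lerner index and the *reserve margin* of producer $i$ by
$$\rho_i=\lambda_i^0q_i^0,\qquad \ell_i=1-C_i'(q_i^0)/\lambda_i^0\in(0,1],\qquad \varepsilon_i=\overline Q_i-q_i^0.$$
If all margins are positive, (H1) follows from (H2). Let $\Delta$ be the diameter of the network for the line lengths $1/w_{ij}(\lambda^0)$, and put
$$E=\sum_i\lambda_i^0\max\{\varepsilon_i,0\},\qquad \eta=2E\max\{\Delta,1/\rho_1,\dots,1/\rho_N\}.$$

**(H3)** One has $\eta\le1/20$, and $\underline A_i+2\underline B_i\overline Q_i<e^{-4\eta}\lambda_i^0$ for all $i$.

So the total reserve is small compared with each production, shipping it across the network changes marginal losses little, and the bid sets are not too narrow. Since $\langle\lambda^0,q^0\rangle\le\langle\lambda^0,g(t)\rangle$ for all $t$, (H1) gives $\eta>0$.

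### 2.2. Solutions of the ISO problem

For a price vector $\lambda$ we write $v_i=\log(\lambda_i/\lambda_i^0)$.

**Lemma 2.1.** *For any bids an outcome exists. The outcomes are the triples $(d(\lambda),t(\lambda),\lambda)$ such that $\lambda>0$ and, with $q=d(\lambda)$,*
$$0\le\overline Q_i-q_i\ \perp\ \lambda_i-a_i-2b_iq_i\ge0\qquad\forall i.\tag{2.4}$$
*In every outcome some producer is free, and for all $i,j$,*
$$|\log(q_i/q_i^0)|<\eta,\qquad|v_i-v_j|\le\eta,\qquad v_i\le2\eta.\tag{2.5}$$
*If $i$ submits its top bid, then $v_i>-\eta$. If it submits its bottom bid and $v_i\ge-4\eta$, then it is saturated.*

*Proof.* Existence follows from compactness and (H1). If $g(t)\le q\le\overline Q$, then $\langle\lambda^0,q-q^0\rangle\ge0$ and $q-q^0\le\varepsilon$. Hence $\lambda_i^0|q_i-q_i^0|\le E\le\eta\rho_i/2$. This gives the first estimate in (2.5) and shows that the bounds $q\ge0$ are inactive.

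The KKT conditions in $q$ therefore reduce to (2.4), which forces $\lambda>0$. The remaining KKT conditions then mean $t=t(\lambda)$ and $q=d(\lambda)$. By (H1), $\langle\lambda,d(\lambda)\rangle<\langle\lambda,\overline Q\rangle$, so some producer is free.

Consider a line $ij$ with $z=v_j-v_i>0$ and let $U=\{k:v_k\le v_i\}$. We split the left side of
$$\sum_{k\in U}\lambda_k^0\big(d_k(\lambda)-d_k(\lambda^0)\big)\le E$$
into contributions of lines. A line inside $U$ contributes a nonnegative amount, by the minimizing property of $t(\lambda^0)$. So does a line leaving $U$, by monotonicity in (2.2). The line $ij$ contributes
$$\int_0^z\frac{4(\lambda_i^0)^2(\lambda_j^0e^{s})^2}{L_{ij}(\lambda_i^0+\lambda_j^0e^s)^3}\,ds\ \ge\ w_{ij}(\lambda^0)(1-e^{-z}).$$
If $ij$ lies on a shortest path, then $E/w_{ij}(\lambda^0)\le\eta/2\le1/2$, and thus $z\le2E/w_{ij}(\lambda^0)$. Summing along shortest paths proves the second estimate.

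A free producer has $\lambda_k\le\overline A_k+2\overline B_kq_k\le e^\eta\lambda_k^0$, which gives the third. The last two assertions follow from (2.4), the first estimate and (H3). □

Monotonicity of the prices in this type of dispatch was exploited in [13]. We need it in the form of a maximum principle.

**Lemma 2.2.** *Let $\lambda,\lambda'$ be prices for the bids $x,x'$, and let $z_j=\log(\lambda_j'/\lambda_j)$. If $\max_jz_j>0$, this maximum is attained at a node $j$ with $a_j'>a_j$ or $b_j'>b_j$.*

*Proof.* Suppose that the set $U$ of maximizers contains no such node, and let $j\in U$. By (2.2), $q_j'\le q_j$, with strict inequality if $j$ has a neighbour outside $U$. If $q_j'<\overline Q_j$, then $\lambda_j'=a_j'+2b_j'q_j'\le a_j+2b_jq_j\le\lambda_j$, contrary to $z_j>0$. So $q_j'=q_j=\overline Q_j$ on $U$. Connectedness gives $U=\mathcal N$, and then nobody is free, contrary to Lemma 2.1. □

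Taking $x=x'$ shows that the outcome is unique. It is continuous in $x$, since (2.4) is a closed condition and the prices stay in a compact subset of $(0,\infty)^N$. In particular, the equilibria of (NEP$_2$) are the bid components of the variational equilibria of ([1], Def. 2.3).

**Lemma 2.3.** *If $\varepsilon>0$, then $\lambda\le\lambda^0$ for all bids, and a producer submitting its top bid is free.*

*Proof.* By (2.4), $\lambda^0$ is the price vector for the top bids, so Lemma 2.2 gives $v\le0$. A saturated top bidder $j$ would have $v_j=0=\max_kv_k$. Then (2.2) gives $q_j\le q_j^0<\overline Q_j$, a contradiction. □

### 2.3. Effective conductances and the function $\Phi$

Put $r_j(\lambda)=2\overline B_j/\lambda_j^2$. For $J\subset\mathcal N-i$ define
$$\sigma_i(J,\lambda)=\min\Big\{h^\top K(\lambda)h+\sum_{j\in J}\frac{h_j^2}{r_j(\lambda)}\ :\ h_i=1\Big\},\tag{2.6}$$
where a term with $r_j=0$ stands for the constraint $h_j=0$. This is the effective conductance from $i$ to the ground when each $j\in J$ is grounded through the resistance $r_j$. A vector $h$ with $h_i=1$ is the minimizer if and only if
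$$h_j+r_j(Kh)_j=0\quad(j\in J),\qquad (Kh)_j=0\quad(j\notin J+i),\tag{2.7}$$
and the minimum is then $(Kh)_i$.

From now on we omit the argument $\lambda$ when it equals $\lambda^0$. We set
$$\kappa_i(J)=\rho_i/\sigma_i(J).$$
This number is nonincreasing in $J$, and it is infinite only for $J=\emptyset$.

For $S\subset\mathcal N$, let $M_S$ be the matrix whose $j$th row is $\mathbf 1_j^\top+r_jK_j$ for $j\in S$ and $K_j$ for $j\notin S$.

**Definition 2.4.** Let
$$\Phi(S)=\frac{\det M_S}{\prod_{j\in S}(r_j+\ell_j/\rho_j)}.$$
A set $S$ is a *local maximizer* if adding or removing one element does not increase $\Phi$. It is *regular* if $|\kappa_i(S-i)-\ell_i|\ge20\eta$ for all $i\in\mathcal N$. The market is *regular* if all sets are.

For linear bids,
$$\Phi(S)=\det K[\mathcal N\setminus S]\ \prod_{j\in S}\frac{\rho_j}{\ell_j},$$
and the minor is the weighted number of spanning forests rooted at $S$. The next lemma adapts Kirchhoff's expression of a conductance as a ratio of minors.

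**Lemma 2.5.** *One has $\Phi(\emptyset)=0$. For $S\ne\emptyset$ one has $\Phi(S)>0$ and, for $i\notin S$,*
$$\frac{\Phi(S+i)}{\Phi(S)}=\frac{\rho_ir_i+\kappa_i(S)}{\rho_ir_i+\ell_i}.\tag{2.8}$$
*Hence $S$ is a local maximizer if and only if $\kappa_i(S-i)\ge\ell_i$ for $i\in S$ and $\kappa_i(S)\le\ell_i$ for $i\notin S$.*

*Proof.* We have $\det M_\emptyset=\det K=0$. For $i\notin S$, let $c$ be the $(i,i)$ cofactor of $M_S$. Linearity in row $i$ gives $\det M_{S+i}=c+r_i\det M_S$. In particular, $\det M_{\{i\}}=\det K[\mathcal N-i]>0$.

By (2.7), the minimizer for $J=S$ satisfies $M_Sh=\sigma_i(S)\mathbf 1_i$. Multiplying by the adjugate of $M_S$ and reading coordinate $i$, we get $\det M_S=\sigma_i(S)c$. Thus $\det M_{S+i}=(r_i+1/\sigma_i(S))\det M_S$ for $S\neq\emptyset$. This gives positivity by induction, and also (2.8). □

## 3. Equilibria of the electricity market

We first reduce the problem of a producer to one variable, for margins of any sign. We then describe the equilibria for positive margins.

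### 3.1. The problem of one producer

Fix $i$ and the bids of its rivals. Suppose that every rival $j$ either has $b_j=\overline B_j$ or submits its bottom bid. We use $s=v_i$ as a parameter along the residual demand curve of $i$, *cf.* [21] for derivatives of such curves in lossless networks.

**Lemma 3.1.**

(i) *The outcome depends on $x_i$ only through $s$. The values of $s$ form an interval $[s^-,s^+]$, whose ends are given by the bottom and the top bid. Each $v_j$ is nondecreasing and 1-Lipschitz in $s$. The production $q_i$ and the set $J(s)$ of free rivals are nonincreasing in $s$.*

(ii) *The profit $\pi(s)$ of $i$ in* (NEP$_2$) *satisfies $\pi(s)<\pi(s^+)$ whenever $s\le-3\eta$.*

(iii) *For almost all $s$ in $I=[\max\{s^-,-3\eta\},s^+]$,*
$$\kappa_i(J(s))\ge\ell_i+20\eta\ \Rightarrow\ \pi'(s)>0,\qquad\kappa_i(J(s))\le\ell_i-20\eta\ \Rightarrow\ \pi'(s)<0.$$
*On a subinterval where $\lambda_j=a_j+2\overline B_jq_j$ for all $j\ne i$, the same holds with $\mathcal N-i$ in place of $J(s)$.*

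*Proof.* (i) Apply Lemma 2.2 in both directions to two bids of $i$. It shows that every $z_j$ lies between $0$ and $z_i$, and that the extreme bids give the extreme values of $s$. With continuity, this proves the assertions on the outcome, on $s$ and on $v$.

Let $z_i>0$. Then $z_i$ is maximal, so $q_i$ does not increase, by (2.2). A saturated rival $j$ stays saturated: this follows from (2.4) if $z_j>0$, and from (2.2) if $z_j=0$.

(ii) By Lemma 2.1, the revenue is less than $e^{-2\eta}\rho_i$ at $s$ and greater than $e^{-2\eta}\rho_i$ at $s^+$. The cost at $s$ is at least the cost at $s^+$.

(iii) On $I$ all $v_j$ lie in $[-4\eta,2\eta]$. So rivals with bottom bids are saturated, and $b_j=\overline B_j$ for $j\in J(s)$. Take an interior point of $I$ at which $h=v'(s)$ exists. By (2.3), $\lambda_jq_j'(s)=-(K(\lambda)h)_j$.

For a saturated rival, $q_j$ is at its maximum, so $(K(\lambda)h)_j=0$. For $j\in J(s)$, the equation $\lambda_j=a_j+2\overline B_jq_j$ holds near $s$, and differentiating it gives $h_j+r_j(\lambda)(K(\lambda)h)_j=0$. So (2.7) holds at $\lambda$ with $J=J(s)$. On a subinterval as in the statement it also holds with $J=\mathcal N-i$. In either case,
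$$\pi'(s)=\lambda_iq_i-\tilde\ell\,\sigma_i(J,\lambda),\qquad\tilde\ell=1-C_i'(q_i)/\lambda_i.$$
This is positive if $J=\emptyset$. Otherwise it has the sign of $\tilde\kappa-\tilde\ell$, where $\tilde\kappa=\lambda_iq_i/\sigma_i(J,\lambda)$.

By (2.5), $w_{jk}(\lambda)/w_{jk}\in[e^{-7\eta},e^{4\eta}]$. Also $r_j/r_j(\lambda)\in[e^{-8\eta},e^{4\eta}]$ when $r_j>0$. Hence (2.6) gives $\sigma_i(J,\lambda)/\sigma_i(J)\in[e^{-8\eta},e^{4\eta}]$. Using also $s\in[-3\eta,2\eta]$, the bound on $q_i$ and $\eta\le1/20$, we obtain
$$(1-8\eta)\kappa_i(J)\le\tilde\kappa\le e^{11\eta}\kappa_i(J)<(1+15\eta)\kappa_i(J),\qquad\ell_i-5\eta\le\tilde\ell\le\ell_i+3\eta.$$
If $\kappa_i(J)\ge\ell_i+20\eta$, then $\tilde\kappa\ge\ell_i+4\eta>\tilde\ell$, because $\ell_i+20\eta\le2$. If $\kappa_i(J)\le\ell_i-20\eta$, then $\tilde\kappa<\ell_i-5\eta\le\tilde\ell$. □

Since $\pi$ is Lipschitz, these signs imply strict monotonicity.

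**Proposition 3.2.** *Let slopes be fixed. Consider an equilibrium of* (NEP$_2$) *whose set $S$ of free producers is regular. For each $i$, in the notation above,*

(i) *if $s<s^+$, then $\kappa_i(S-i)<\ell_i$;*

(ii) *if $i\in S$, then $\kappa_i(S-i)>\ell_i$ and $i$ submits its top bid.*

*Proof.* We have $J(s)=S-i$, and $s>-3\eta$ by Lemma 3.1(ii). The function $\kappa_i(J(\cdot))$ is nondecreasing. If $\kappa_i(S-i)>\ell_i$, regularity makes $\pi$ strictly increasing on $[s,s^+]$, so $s=s^+$. This proves (i).

Let $i\in S$. Then $s>s^-$, since a bottom bidder would be saturated at this price. So $s$ is not the left end of $I$. If $\kappa_i(S-i)<\ell_i$, then $\pi$ would be strictly decreasing on $I\cap(-\infty,s]$, which contradicts optimality. Hence $\kappa_i(S-i)>\ell_i$ and $s=s^+$. The top bid thus gives the same outcome, in which $i$ is free, and (2.4) yields $a_i=\overline A_i$. □

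### 3.2. Description and existence of equilibria

Let $x^S$ be the profile in which the producers in $S$ submit their top bids and the others their bottom bids.

**Theorem 3.3.** *Let $\varepsilon>0$ and let $S\neq\emptyset$ be regular.*

(i) *The set of free producers at $x^S$ is $S$. The profile $x^S$ is an equilibrium of* (NEP$_2$) *if and only if $S$ is a local maximizer of $\Phi$.*

(ii) *If slopes are fixed and $S$ is the set of free producers in some equilibrium of* (NEP$_2$)*, then $S$ is a local maximizer, and this equilibrium has the same outcome as $x^S$.*

*Proof.* (i) At $x^S$ all $v_j$ exceed $-2\eta$. By Lemmas 2.1 and 2.3, exactly the top bidders are free.

Fix $i$. The same lemmas give $J(s)=S-i$ on all of $I$. This interval has positive length: either its left end is $-3\eta<s^+$, or $i$ is saturated at its left end and free at $s^+$. By Lemma 3.1, $\pi$ is strictly increasing on $I$ if $\kappa_i(S-i)>\ell_i$ and strictly decreasing otherwise, and no point outside $I$ is optimal.

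At $x^S$, producer $i$ is at the right end of $I$ if $i\in S$, and at the left end if $i\notin S$. Lemma 2.5 concludes.

(ii) A saturated producer has $s<s^+$, by Lemma 2.3. So Proposition 3.2 shows that $S$ is a local maximizer and that its members submit their top bids. Lowering the bids of the saturated producers preserves (2.4). □

**Corollary 3.4.** *In a regular market with $\varepsilon>0$,* (NEP$_2$) *has an equilibrium. If moreover slopes are fixed, the equilibrium outcomes correspond bijectively to the local maximizers of $\Phi$. No local maximizer contains another, and there are at most $\binom N{\lfloor N/2\rfloor}$ of them.*

*Proof.* A global maximizer of $\Phi$ is a local one, so the first two assertions follow from Theorem 3.3. If $S\subset S'$ are local maximizers and $i\in S'\setminus S$, then $\ell_i>\kappa_i(S)\ge\kappa_i(S'-i)>\ell_i$, which is absurd. The bound is Sperner's theorem on families of pairwise incomparable sets [19]. □

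Regularity is generic for small margins. Indeed, fix all data except $\overline Q$, so that (H2) holds and no bid set is a single point. The numbers $\kappa_i(J)$ do not depend on the true costs, so $\ell_i\ne\kappa_i(J)$ for all $J$ unless $A_i$ takes one of finitely many values. Outside these values, (H1), (H3) and regularity hold for all sufficiently small $\varepsilon>0$.

There are exponentially many sets $J$, so "sufficiently small" may be very small. For existence this can be avoided, because one regular maximizer is enough. The argument is the isolation method of [16], in the continuous form of [3].

**Theorem 3.5.** *Let $\varepsilon>0$, with slopes fixed or not. Let the cost coefficients $A_i$ be independent random variables such that each $\ell_i\in(0,1]$ has a density bounded by $\beta$, all other data being fixed. With probability at least $1-40\beta N\eta$, the profile $x^S$ is an equilibrium of* (NEP$_2$) *for every global maximizer $S$ of $\Phi$.*

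*Proof.* The function $\Phi$ depends on $\ell_i$ only through one factor of its denominator. Hence
$$\frac{\max_{S\ni i}\Phi(S)}{\max_{S\not\ni i}\Phi(S)}=\frac{\rho_ir_i+\ell_i^*}{\rho_ir_i+\ell_i},$$
where $\ell_i^*$ depends only on the $\ell_j$ with $j\ne i$. Let $S$ be a global maximizer. Comparing with (2.8), we find
$$\kappa_i(S-i)\ge\ell_i^*\ge\ell_i\quad\text{if }i\in S,\qquad\kappa_i(S)\le\ell_i^*\le\ell_i\quad\text{if }i\notin S.$$
So $S$ is regular unless $|\ell_i-\ell_i^*|<20\eta$ for some $i$. By independence, each of these $N$ events has probability at most $40\beta\eta$. Now apply Theorem 3.3(i). □

### 3.3. Comparison of the two revenue functions

Let
$$S_0=\{i:\kappa_i(\mathcal N-i)>\ell_i\}.$$
By Lemma 2.5 and the monotonicity of $\kappa_i$, every local maximizer contains $S_0$.

**Theorem 3.6.** *Consider a regular market with fixed slopes and $\varepsilon>0$. Then* (NEP$_1$) *has an equilibrium if and only if $S_0$ is a local maximizer of $\Phi$. In that case the equilibrium is unique, and its outcome is the only equilibrium outcome of* (NEP$_2$)*.*

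*Proof.* Call the bid of $i$ *exact* if $a_i+2\overline B_iq_i=\lambda_i$. The two profits of $i$ agree for an exact bid. Otherwise the profit in (NEP$_1$) is strictly smaller.

Only a saturated producer can have an inexact bid. It can raise $a_i$ to $\lambda_i-2\overline B_i\overline Q_i$ without changing the outcome, and this value is at most $\overline A_i$ because $\lambda\le\lambda^0$. Hence the equilibria of (NEP$_1$) are precisely the equilibria of (NEP$_2$) in which all bids are exact.

Suppose that all bids are exact and $i$ lowers $s$. The bids of its rivals stay exact. Indeed, a rival that is saturated afterwards was saturated before, and its price has not increased. So on the part of $I$ to the left of the current point, Lemma 3.1(iii) applies with $\mathcal N-i$.

Consider an equilibrium of (NEP$_1$), with free set $S$. By Theorem 3.3, $S$ is a local maximizer. Each $i\in S$ is at the right end of $I$, and $I$ has positive length, so the preceding paragraph gives $i\in S_0$. Thus $S=S_0$. By Corollary 3.4 there is no other local maximizer. The outcome is that of $x^{S_0}$, and exactness determines the bids.

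Conversely, let $S_0$ be a local maximizer, and make all bids of $x^{S_0}$ exact. For $i\in S_0$, $\pi$ is increasing on $I$, so the top bid is optimal. For $i\notin S_0$, a smaller $s$ could only lower the price of the same production $\overline Q_i$. For a larger $s$ we have $J(s)=S_0$, by Lemmas 3.1(i) and 2.3, so $\pi$ decreases. The profile is therefore an equilibrium of (NEP$_2$) with exact bids. □

In this setting, therefore, (NEP$_1$) has no equilibrium as soon as (NEP$_2$) has two equilibrium outcomes.

### 3.4. Application to a symmetric market

**Example 3.7.** Take the complete network with $L_{ij}=1/2$ and $D_i=N/4$. Fix $1\le m<N$. Let $C_i(q_i)=Aq_i$ with $A=\frac34-\frac1{4m-2}$, and let bids be linear with $a_i\in[A,1]$.

All weights $w_{ij}$ equal $1$. For $|J|=k\geq1$, the minimizer in (2.6) equals $1/(k+1)$ outside $J+i$. Hence $\sigma_i(J)=Nk/(k+1)$ and
$$\kappa_i(J)=\frac14+\frac1{4k},\qquad\ell_i=\frac14+\frac1{4m-2}.$$
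The local maximizers are exactly the sets with $m$ elements. For all small positive margins, (NEP$_2$) has exactly $\binom Nm$ equilibrium outcomes, while (NEP$_1$) has no equilibrium. The case $m=1$ is the pattern with one price setter known from [10, 11]. The case $m=\lfloor N/2\rfloor$ attains the bound of Corollary 3.4. △

## 4. Computation of equilibria and negative margins

A negative margin occurs, for instance, on an island that cannot cover its own demand. Lemma 2.3 then fails, since a top bidder can be pushed to its bound by its neighbours. The next theorem shows that the sign condition in Corollary 3.4 cannot be dropped.

**Theorem 4.1.** *Consider markets with rational data, linear bids and a common cap, which are promised to satisfy* (H1)–(H3) *and to be regular.*

(i) *For positive margins, computing an equilibrium of* (NEP$_2$) *is PLS-complete.*

(ii) *For margins of arbitrary sign, deciding whether* (NEP$_2$) *has an equilibrium is NP-hard. There is such a market with four nodes and no equilibrium.*

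*Proof.* In these markets $\Phi$ can be evaluated in polynomial time. By Theorem 3.3(i), the problem in (i) therefore reduces to a problem in the class PLS of polynomial local search.

For hardness we use two known results. First, finding a cut of a graph with nonnegative integer weights that cannot be improved by moving one vertex is PLS-complete [18]. Second, deciding whether a digraph has a *kernel* is NP-complete [7]. Here a kernel is a vertex set $Y$ such that $u\in Y$ if and only if no arc entering $u$ has its tail in $Y$. (For the link between such sets and public goods on directed networks, see [17].)

Statements 1 and 2 of the Appendix give the two reductions. The digraph with one vertex and one loop has no kernel and gives the market with four nodes. □

## Appendix

Both reductions use the nodes $0,1,\dots,n$, linear bids in $[1/2,1]$ and the costs $C_i(q_i)=q_i/2$. Then $\lambda_i^0=1$, $q^0=D$, $\ell_i=1/2$ and $w_{ij}=1/(2L_{ij})$. So we may prescribe the weights $w_{ij}$, a zero weight meaning no line, and the numbers $\theta_i=2D_i$. We have
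$$\kappa_i(J)-\ell_i=\frac{\theta_i-\sigma_i(J)}{2\sigma_i(J)}.\tag{A.1}$$

Let $W=(w_{ij})_{i,j\ge1}$ be symmetric and nonnegative, with zero diagonal and row sums at most $\alpha\le1/5$. Join each $i\ge1$ to the *hub* $0$ with weight $w_{i0}=1-\sum_{j\ge1}w_{ij}$. Then $\sigma_0(J)\le n$, and $\sigma_i(J)\le1$ for $i\ge1$. We always take $\theta_0=2n$, so that $\kappa_0(J)-\ell_0\ge1/2$. All $\theta_i$ will be at least $3/4$, and $\Delta\le5/2$. Therefore $\eta\le6E$.

Let $i\ge1$ and $T=\{1,\dots,n\}\setminus(J+i)$. If $0\in J$, then $\sigma_i(J)=1-p^\top(\mathrm{Id}-W[T])^{-1}p$ with $p=(w_{ij})_{j\in T}$. The Neumann series gives
$$\sum_{j\in T}w_{ij}^2\ \le\ 1-\sigma_i(J)\ \le\ \frac1{1-\alpha}\sum_{j\in T}w_{ij}^2.\tag{A.2}$$
If $0\notin J$, the test vector $h=\mathbf 1_i+(w_{i0}/n)\mathbf 1_0$ in (2.6) gives
$$1-\sigma_i(J)\ge w_{i0}^2/n\ge1/(2n).\tag{A.3}$$

**Statement 1:** *from a weighted graph one can construct in polynomial time a regular market with positive margins, each equilibrium of which gives a locally maximal cut.*

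Let $c_{ij}\geq0$ be the integer weights on the vertices $1,\dots,n$. Put $c_i(T)=\sum_{j\in T}c_{ij}$, $c_i=\sum_jc_{ij}$ and $\bar c=1+\sum_{i<j}c_{ij}$. For $i\neq j$ choose rationals $\gamma_{ij}=\gamma_{ji}\ge0$ of polynomial size with $c_{ij}\le\gamma_{ij}^2\le c_{ij}+1/(16n)$. Set
$$\omega=\frac1{32n\bar c^2},\qquad w_{ij}=\omega\gamma_{ij},\qquad\theta_i=1-\omega^2\Big(\frac{c_i}2+\frac14\Big).$$
We can take $\alpha=1/(32\bar c)$. For $0\in J$, (A.2) gives
$$c_i(T)\le\frac{1-\sigma_i(J)}{\omega^2}\le c_i(T)+\frac18.$$
Since the weights are integers, it follows that $\kappa_i(J)>\ell_i$ if and only if $c_i(T)>c_i/2$, and that $|\kappa_i(J)-\ell_i|\ge\omega^2/16$. The last bound also holds for $0\notin J$, by (A.3) and $1-\theta_i\le1/(4n)$.

Choose equal positive margins with $E=\omega^2/2000$. Then $20\eta\le\omega^2/16$, so (H1)–(H3) hold and the market is regular.

In any equilibrium, the free set is $S=\{i:a_i=1\}$, by Lemma 2.3 and Proposition 3.2. It is a local maximizer, so it contains $0$. With $T=\{1,\dots,n\}\setminus S$ we get $c_i(T)>c_i/2$ for $i\in S-0$ and $c_i(T)\le c_i/2$ for $i\in T$. Thus no single move improves the cut $(S-0,T)$.

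**Statement 2:** *from a digraph one can construct in polynomial time a regular market that has an equilibrium if and only if the digraph has a kernel.*

*Construction.* Let the digraph have vertex set $V$ and at least one arc. The nodes $1,\dots,n$ are the vertices and two nodes $f_1,f_2$ for each arc $f$. Put $\omega=1/(200n^2)$.

Join the tail of $f$ to $f_1$ with weight $3\omega$, join $f_1$ to $f_2$ with weight $2\omega$, and join $f_2$ to the head of $f$ with weight $\omega$. We can take $\alpha=2n\omega$, so that $\alpha^2=\omega/50$. Set
$$\theta_u=2\ \ (u\in V),\qquad\theta_{f_1}=1-7\omega^2,\qquad\theta_{f_2}=1-3\omega^2.$$
By (A.1)–(A.3), always $|\kappa_i(J)-\ell_i|\ge\omega^2/2$. For $i\in V+0$, always $\kappa_i(J)>\ell_i$. For $0\in J$,
$$\kappa_{f_1}(J)>\ell_{f_1}\iff\operatorname{tail}(f)\notin J,\qquad\kappa_{f_2}(J)>\ell_{f_2}\iff f_1\notin J.\tag{A.4}$$

Let $k_u$ be the in-degree of $u$. The margins are $\varepsilon_j=\omega^4m_j$, where
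$$m_0=m_{f_2}=1,\qquad m_{f_1}=\omega,\qquad m_u=(\tfrac12-k_u)\,\omega.$$
Note that $\sum_{u\in V}|m_u|\le n\omega$. Sending the flow $k_u\omega^5$ from the hub to each $u\in V$ gives $0<g(t)<\overline Q$, so (H1) holds. Moreover $\eta\le12n\omega^4$, so (H3) holds and the market is regular.

*Estimates on outcomes.* For any outcome put $y_j=-v_j/\omega^4$ and $z_j=(\overline Q_j-q_j)/\omega^4\ge0$. A node with $y_j<0$ has a price above the cap, and so it is saturated.

By (2.2), $q_j-D_j=\sum_kw_{jk}\psi(v_k-v_j)$, where $\psi(s)=(1+\tanh(s/2))^2-1$. Since $|\psi(s)-s|\le s^2$ for $|s|\le1$, (2.5) gives
$$(Ky)_j+z_j=m_j+\xi_j,\qquad\sum_j|\xi_j|\le2n\eta^2/\omega^4\le\omega^2.\tag{A.5}$$

We claim that every outcome with $\lambda_j\ge1$ on $V+0$ has the following properties.

(a) The hub is free.

(b) A node $f_1$ or $f_2$ with price at least $1$ is free.

(c) Suppose that every free node $f_2$ has price $1$. Then $u\in V$ is free if and only if $f_2$ is saturated for every arc $f$ entering $u$.

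For (a), suppose that the hub is saturated, and sum (A.5) over $U=\{0\}\cup\{j:y_j<0\}$. On $U$ we have $z_j=0$ and $y_j\le0$, while $y_j\ge0$ outside $U$. So the left side is at most $0$. The right side is at least $1-n\omega-\omega^2>0$, a contradiction.

Hence $y_0=0$, and for $j\ge1$,
$$y_j+z_j=m_j+\sum_{k\ge1}w_{jk}y_k+\xi_j.\tag{A.6}$$
Evaluating (A.6) at a positive maximum and at a negative minimum of $y$, if these exist, gives $-\alpha\le y_j\le2$ for all $j$. For $j=f_1$ or $f_2$, the right side of (A.6) is at least $\omega-\alpha^2-\omega^2>0$. This proves (b).

For (c), equation (A.6) gives $|y_{f_1}|\le3\alpha$, and $|y_{f_2}-1|\le3\alpha$ if $f_2$ is saturated. If $f_2$ is free, then $y_{f_2}=0$. Let $\nu$ be the number of arcs $f$ entering $u$ with $f_2$ free. Then
$$\big|y_u+z_u-(\tfrac12-\nu)\omega\big|\le3\alpha^2+\omega^2<\omega/2.$$
Since $\lambda_u\ge1$, node $u$ is free exactly when $y_u+z_u>0$, that is, when $\nu=0$.

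*An equilibrium gives a kernel.* Let $S$ be the free set of an equilibrium. By Proposition 3.2(i), every node of $V+0$ has $s=s^+$, and hence a price at least $1$. So (a)–(c) apply.

By (b), a saturated node $f_1$ or $f_2$ has a price below $1$, and hence $s<s^+$. Proposition 3.2 and (A.4) now give
$$f_2\in S\iff f_1\notin S\iff\operatorname{tail}(f)\in S.$$
Proposition 3.2(ii) also shows that free nodes have price $1$. By (c), $S\cap V$ is a kernel.

*A kernel gives an equilibrium.* Let $Y$ be a kernel. The nodes of $V+0$ bid $1$. The pair $(f_1,f_2)$ bids $(1/2,1)$ if $\operatorname{tail}(f)\in Y$, and $(1,1/2)$ otherwise. By Lemma 3.1, the bids on $V+0$ are optimal.

Let one node $i$ of the form $f_1$ or $f_2$ vary its bid. All $v_j$ stay above $-2\eta$, so $I=[s^-,s^+]$. By (a), the hub stays free. By (b) and Lemma 2.1, every other node attached to an arc is free exactly when it bids $1$.

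If $i=f_2$, this means that $f_1\notin J(s)$ exactly when $\operatorname{tail}(f)\in Y$. If $i=f_1$, then (c) and the kernel property give $J(s)\cap V=Y$ for all $s$. In both cases, (A.4) and Lemma 3.1(iii) show that $\pi$ is increasing on $I$ if the prescribed bid of $i$ is $1$, and decreasing if it is $1/2$. The prescribed profile is therefore an equilibrium.

## References

[1] D. Aussel, M. Červinka and M. Marechal, Deregulated electricity markets with thermal losses and production bounds: models and optimality conditions. *RAIRO-Oper. Res.* **50** (2016) 19–38.

[2] D. Aussel, R. Correa and M. Marechal, Spot electricity market with transmission losses. *J. Ind. Manag. Optim.* **9** (2013) 275–290.

[3] R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* **35** (2006) 855–881.

[4] M. Blázquez de Paz, Auction performance on wholesale electricity markets in the presence of transmission constraints and transmission costs. IFN Working Paper 1098 (2015).

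[5] Y. Bramoullé and R. Kranton, Public goods in networks. *J. Econom. Theory* **135** (2007) 478–494.

[6] L. Brotcorne, G. Guillot, A. Jofré and B. Vera, Strategic pricing in electricity markets with pollution constraints. Preprint arXiv:2609.19968 (2026).

[7] V. Chvátal, On the computational complexity of finding a kernel. Report CRM-300, Université de Montréal (1973).

[8] G. Como, F. Fagnani, L. Massai and M. Vanelli, Equilibria in network constrained markets with system operator. Preprint arXiv:2501.00191 (2025).

[9] J.F. Escobar and A. Jofré, Monopolistic competition in electricity networks with resistance losses. *Econom. Theory* **44** (2010) 101–121.

[10] N. Fabra, N.-H. von der Fehr and D. Harbord, Designing electricity auctions. *RAND J. Econom.* **37** (2006) 23–46.

[11] N.-H. von der Fehr and D. Harbord, Spot market competition in the UK electricity industry. *Econom. J.* **103** (1993) 531–546.

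[12] R. Henrion, J.V. Outrata and T. Surowiec, Analysis of M-stationary points to an EPEC modeling oligopolistic competition in an electricity spot market. *ESAIM: COCV* **18** (2012) 295–317.

[13] B. Heymann and A. Jofré, Optimal auctions for networked markets with externalities. Preprint arXiv:1907.10080 (2019).

[14] X. Hu and D. Ralph, Using EPECs to model bilevel games in restructured electricity markets with locational prices. *Oper. Res.* **55** (2007) 809–827.

[15] W. Lin and E. Bitar, A structural characterization of market power in electric power networks. Preprint arXiv:1709.09302 (2017).

[16] K. Mulmuley, U.V. Vazirani and V.V. Vazirani, Matching is as easy as matrix inversion. *Combinatorica* **7** (1987) 105–113.

[17] C. Papadimitriou and B. Peng, Public goods games in directed networks. In *Proc. 22nd ACM Conference on Economics and Computation* (2021), arXiv:2106.00718.

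[18] A.A. Schäffer and M. Yannakakis, Simple local search problems that are hard to solve. *SIAM J. Comput.* **20** (1991) 56–87.

[19] E. Sperner, Ein Satz über Untermengen einer endlichen Menge. *Math. Z.* **27** (1928) 544–548.

[20] W. Tang and R. Jain, A Nash equilibrium need not exist in the locational marginal pricing mechanism. Preprint arXiv:1310.4282 (2013).

[21] L. Xu and R. Baldick, Transmission-constrained residual demand derivative in electricity markets. *IEEE Trans. Power Systems* **22** (2007) 1563–1573.
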